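\documentclass[preprint,nofootinbib,amsmath,amssymb,aps,pre]{revtex4}
\usepackage{amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Non-Hermitian Broadening of Zero Modes beyond First Order Perturbation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The zero modes of a large Hermitian matrix $A$ are studied under a non-Hermitian perturbation $USU^\dagger$, with $U$ Haar distributed on the symmetry group of an Altland--Zirnbauer class. Kieburg, Mielke, Rud and Splittorff found a finite elliptic Ginibre ensemble when first order perturbation theory applies. We prove that isolated zero modes follow such an ensemble whenever an explicit coupling constant $\rho$ is below one; their regime has $\rho=0$. The centre, width and ellipticity are renormalized, and we determine them. An example shows that the threshold cannot be raised. The theorem also describes gapless spectra whose level spacing is comparable to the broadening. We assume that the centre is non-degenerate and that no single singular value dominates the recentred perturbation. For the chiral groups we also assume that $A$ is in a chiral class and that the perturbation is balanced between the two chiralities.
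\end{abstract}

\maketitle

\section{Introduction}

Exact zero modes record the topology of a Dirac operator or of a superconductor. A lattice spacing, a chemical potential or a coupling to an environment moves them away from the origin. For weak perturbations the displaced modes behave like the eigenvalues of a Gaussian matrix whose size is the number of zero modes. This was seen for the Wilson--Dirac operator in \cite{DSV} and traced to a central limit theorem in \cite{KMS}. Kieburg, Mielke, Rud and Splittorff \cite{KMRS} extended it to non-Hermitian perturbations and obtained elliptic Ginibre ensembles. The derivations in \cite{KMS,KMRS} keep only the first order of perturbation theory, which leaves a question: {\sl How strong may the perturbation be before the finite Gaussian law is lost, and what is the law until then?}

Partial answers come from the theory of outliers. When $A$ differs from a scalar by a matrix of finite rank, fluctuations were obtained for bi-unitarily invariant matrices \cite{BGR} and Gaussian elliptic matrices \cite{BGCR}, and were studied for general rotationally invariant matrices in \cite{BP}. For $A$ of full rank and a bi-unitarily invariant perturbation, Ho, Yin and Zhong \cite{HYZ} located the outliers. The closest result on fluctuations is due to Bordenave and Capitaine \cite[Theorem 1.7]{BC}. They treat bounded $A$ with a fixed gap and a perturbation with i.i.d.\ entries, and the factor $1/(1-\rho)$ below already appears in their variance. Gapless spectra belong to the regime of weak non-Hermiticity \cite{FKS}, where universality is known for Wigner matrices \cite{Osman}. Rigorous Gaussian approximations of the first order term can be found in \cite{BGCR,MM}.

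Here we prove one theorem for gapped and gapless spectra, which needs neither independent entries nor bounded norms nor limiting spectral densities. The model is
\begin{equation}\label{model}
K=A+P,\qquad P=USU^\dagger ,
\end{equation}
where $A$ is Hermitian, $S$ is a complex $N\times N$ matrix, not necessarily normal, and $U$ is Haar distributed on a group $\cK$. After conditioning, this contains the two perturbations of \cite{KMRS},
\begin{equation}\label{twomodels}
P_{\rm unc}=\alpha_RU_RS_RU_R^\dagger+i\alpha_IU_IS_IU_I^\dagger,
\qquad
P_{\rm c}=\alpha US_0V^\dagger .
\end{equation}
In the first, $S_R,S_I$ are Hermitian and $U_R,U_I$ are independent Haar matrices. In the second, the Haar measure of $(U,V)$ is weighted by $e^{z\,{\rm Re}\Tr UV^\dagger}$.

The result is simplest for $\cK={\rm U}(N)$. Write $\|S\|_2^2=\Tr SS^\dagger$. Let $A$ have $\nu$ zero modes, and let $A'$ be its invertible part. Suppose that $\Tr S=\Tr A'^{-1}=0$, that $\|S\|_\op/\|S\|_2\to0$, and that the limits in
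\begin{equation}\label{simple}
\sigma=\frac{\|S\|_2}{N},\qquad
\tau=\lim_{N\to\infty}\frac{\Tr S^2}{\Tr SS^\dagger},\qquad
\rho=\lim_{N\to\infty}\sigma^2\Tr A'^{-2}
\end{equation}
exist, with $\tau$ real. If $\sigma\|A'^{-1}\|_\op\to0$ and $\rho<1$, the former zero modes follow the $\nu\times\nu$ elliptic Ginibre ensemble with width and ellipticity
\begin{equation}\label{eff}
\sigma_{\rm eff}=\sigma\,\frac{1-\tau\rho}{\sqrt{1-\rho}},\qquad
\tau_{\rm eff}=\tau\,\frac{1-\rho}{1-\tau\rho}.
\end{equation}
The condition imposed in \cite{KMRS} is
\begin{equation}\label{weak}
N^{-1}\|S\|_\op^2\Tr A'^{-2}\to0 ,
\end{equation}
and it forces $\rho=0$. For $\rho>0$ all orders of perturbation theory contribute. The full theorem also allows other levels on the scale $\sigma$, and it allows $\Tr A'^{-1}\neq0$. The latter shifts the modes by an amount that can exceed their width even under \eqref{weak}.

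We follow the strategy of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}: prove tightness of a characteristic polynomial, then identify its limit from traces. The main new ingredient is a bound on its second moment which is uniform in $N$ and holds up to $\rho=1$. We derive it from Zirnbauer's color--flavor transformation \cite{Z}.

Section \ref{sec:main} states the theorem and applies it to two ensembles. Section \ref{sec:fact} factorizes and bounds the characteristic polynomial. Section \ref{sec:clt} proves a central limit theorem for all orders, and Section \ref{sec:proof} completes the proof. Section \ref{sec:models} treats the perturbations \eqref{twomodels}. Section \ref{sec:bounds} examines the range of validity, and Section \ref{sec:concl} concludes.

\section{Symmetry Classes, Main Result and Two Realizations}\label{sec:main}

\subsection{Groups and Gaussian ensembles}

Seven families of groups occur in the ten Altland--Zirnbauer classes \cite{AZ,KMS}. The non-chiral ones are ${\rm U}(N)$, ${\rm O}(N)$ and ${\rm USp}(N)$. The chiral ones are
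\[
{\rm U}(N_+)\times{\rm U}(N_-),\quad {\rm O}(N_+)\times{\rm O}(N_-),\quad {\rm USp}(N_+)\times{\rm USp}(N_-),
\]
and $\{\diag(V,V^*):V\in{\rm U}(N/2)\}$, where $*$ is complex conjugation. We fix one family $\cK$. It consists of the unitary matrices that satisfy none, one or both of
\[
U\gamma_5=\gamma_5U,\qquad UJU^T=J .
\]
Here $\gamma_5=\diag(1_{N_+},-1_{N_-})$, and $J$ is real orthogonal with $J^T=\pm J$ and $J\gamma_5=\pm\gamma_5J$. Terms involving $\gamma_5$ or $J$ are omitted when the corresponding condition is absent. Scalars are identified with multiples of the identity.

Let $\Theta_0$ be the group generated by the operations $M\mapsto\gamma_5M\gamma_5$ and $M\mapsto JM^TJ^T$. Let $\Theta$ be generated by $\Theta_0$ and $\dagger$. Its at most eight elements are commuting involutions, written $M\mapsto M^\theta$, and they commute with conjugation by $\cK$.

The \emph{elliptic Ginibre matrix with parameters $(c_\theta)_{\theta\in\Theta}$} is the centred Gaussian $N\times N$ matrix $Y$ with
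\begin{equation}\label{gauss}
\E\big[\Tr(FY)\Tr(F'Y^\vartheta)\big]=\sum_{\theta\in\Theta_0}c_{\theta\vartheta}\Tr(FF'^\theta),\qquad \vartheta\in\{\id,\dagger\},
\end{equation}
for all $F,F'$. For ${\rm U}(N)$ the non-zero covariances are $\E|Y_{jk}|^2=c_\dagger$ and $\E Y_{jk}Y_{kj}=c_\id$.

This matrix exists if
\begin{equation}\label{admissible}
\sum_{\theta\in\Theta_0}\chi(\theta)c_{\theta\dagger}\ \ge\ \Big|\sum_{\theta\in\Theta_0}\chi(\theta)c_\theta\Big|
\end{equation}
for every character $\chi$ of $\Theta_0$. Indeed, in each joint eigenspace of $\Theta_0$ one takes a complex linear combination of two independent Hermitian Gaussian matrices. By the Cauchy--Schwarz inequality, \eqref{admissible} holds for $c_\theta=\Tr MM^\theta$. It is preserved by sums and limits, and also by products, since these become convolutions in $\chi$. This covers all parameters used below.

\subsection{Conditions and main result}

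All data may depend on $N$. Choose $g\in\mathbb R$ and $\lambda_0\in\mathbb C$ such that
\begin{equation}\label{T}
T=(S-\lambda_0)\big[1+g(S-\lambda_0)\big]^{-1}
\end{equation}
exists and is non-zero. The number $\lambda_0$ will be the centre of the broadened modes. If the spectrum of $A$ is symmetric and $S$ is traceless, one takes $g=\lambda_0=0$, so that $T=S$. Put
\[
\sigma=\|T\|_2/N,\qquad \hat T=T/\|T\|_2,\qquad D=A/\sigma,\qquad R=(D-i)^{-1}.
\]
For $L\ge1$ let $E_L$ be the spectral projection of $D$ onto $[-L,L]$, and put
\[
B_L=D^{-1}(1-E_L)-\sigma g,\qquad b_L=\Tr B_L ,
\]
where $D^{-1}(1-E_L)$ is zero on the range of $E_L$. We impose the following conditions as $N\to\infty$.
\begin{itemize}
\item[(C1)] $\Tr\hat T\to0$ and $\|\hat T\|_\op\to0$.
\item[(C2)] $|\Tr R-N\sigma g|\le a$ for some constant $a$.
\item[(C3)] There are finite numbers $\kappa$ and $\tau_\theta,\rho_\theta$, $\theta\in\Theta$, such that
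\[
N\sigma^2g^2\to\kappa,\qquad \Tr\hat T\hat T^\theta\to\tau_\theta,\qquad
\lim_{L\to\infty}\limsup_{N\to\infty}|\Tr B_LB_L^\theta-\rho_\theta|=0 .
\]
\item[(C4)] If $\cK$ is chiral, then $g=0$, $\gamma_5A\gamma_5=-A$, and for all $\theta,\theta'\in\Theta$
\[
A^\theta=\pm A,\qquad \Tr\gamma_5\hat T\to0,\qquad \Tr\gamma_5\hat T^\theta\hat T^{\theta'}\to0 .
\]
\end{itemize}
We write $\tau=\tau_\id$ and $\rho=\rho_\id$. Then $|\tau_\theta|\le\tau_\dagger=1$, $|\rho_\theta|\le\rho$ and $\rho_{\theta\dagger}=\rho_\theta$.

Condition (C1) is the central limit condition of \cite{KMRS}, applied to $T$. The balance between chiralities in (C4) corresponds to the homogeneity which that paper uses for its elliptic law. Condition (C2) replaces the spectral gap, and the constant $a$ need not be small.

\begin{theorem}\label{main}
Assume {\rm(C1)--(C4)}, $\rho<1$ and $1+\tau\kappa\ne0$. Let $Y$ be the elliptic Ginibre matrix with parameters
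\begin{equation}\label{renorm}
\hat\tau_\theta=\frac{\tau_\theta}{1-\rho_\theta\tau_\theta},\qquad\theta\in\Theta .
\end{equation}
Let $D_L,Y_L$ be the compressions of $D,Y$ to the range of $E_L$, and put
\begin{equation}\label{H}
H_{N,L}=\frac{(1-\tau\rho)(D_L+Y_L)-\tau b_L}{1+\tau\kappa}.
\end{equation}
This matrix has size at most $a(1+L^2)$. For every continuous, compactly supported $\varphi:\mathbb C\to\mathbb R$,
\begin{equation}\label{claim}
\lim_{L\to\infty}\limsup_{N\to\infty}\Big|\E\,e^{i\sum_\lambda\varphi((\lambda-\lambda_0)/\sigma)}-\E\,e^{i\sum_\zeta\varphi(\zeta)}\Big|=0,
\end{equation}
where $\lambda$ and $\zeta$ run over the eigenvalues of $K$ and $H_{N,L}$, respectively, with algebraic multiplicity.
\end{theorem}

Since $-N^{-1}\partial_{\lambda_0}\Tr T=N^{-1}\Tr(1-gT)^2\to1+\tau\kappa$, the last hypothesis says that $\lambda_0$ is a non-degenerate solution of the centring condition in (C1). It is automatic for $g=0$.

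Three special cases follow. They are proved in Section \ref{sec:cor}. In the first two, $A$ has a fixed number $\nu$ of zero modes and $g=N^{-1}\Tr A'^{-1}$.

\begin{corollary}[Isolated zero modes]\label{iso}
Assume {\rm(C1), (C3), (C4)}, $1+\tau\kappa\neq0$ and $\sigma\|A'^{-1}\|_\op\to0$. Then
\[
\rho=\lim_{N\to\infty}\sigma^2\big[\Tr A'^{-2}-N^{-1}(\Tr A'^{-1})^2\big].
\]
If $\rho<1$, then \eqref{claim} holds without the limit in $L$, with $H_{N,L}$ replaced by the compression of $(1-\tau\rho)(1+\tau\kappa)^{-1}Y$ to the kernel of $A$.
\end{corollary}

For $\cK={\rm U}(N)$, $g=0$ and real $\tau$, this is \eqref{eff}.

\begin{corollary}[Weak coupling]\label{weakcor}
Let $\Tr S=0$ and assume \eqref{weak}. Suppose that {\rm(C1), (C4)} and the convergence to $\tau_\theta$ hold with $S$ in place of $T$. Then there is a centre
\begin{equation}\label{shift}
\lambda_0=-N^{-2}\,\Tr A'^{-1}\,\big(\Tr S^2+o(\|S\|_2^2)\big)
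\end{equation}
for which Corollary \ref{iso} applies, with the same $\tau_\theta$, with $\rho=\kappa=0$, and with $\sigma\sim\|S\|_2/N$.
\end{corollary}

This is the law of \cite{KMRS}, with its centre corrected.

\begin{corollary}[Gapless spectra]\label{gapless}
Let $g=\lambda_0=0$. Assume {\rm(C1), (C4)} and the convergence to $\tau_\theta$. Suppose that the spectrum of $A$ is symmetric about zero, with multiplicities, and that $\rank E_L\le cL$ for a constant $c$ and all $L\ge1$. Then \eqref{claim} holds with $H_{N,L}=D_L+Y_L$, where $Y$ has the parameters $\tau_\theta$.
\end{corollary}

\subsection{Chiral ensemble}

The first realization in \cite{KMRS} is
\[
K=\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix}+P_{\rm unc},\qquad\cK={\rm U}(N),
\]
with $M$ of size $(n+\nu)\times n$ and full rank. We take $g=\lambda_0=0$. Let $S_R,S_I$ satisfy (C1). Section \ref{sec:models} gives
\[
\sigma^2=\frac{\alpha_R^2\Tr S_R^2+\alpha_I^2\Tr S_I^2}{N^2},\qquad
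\tau=\lim_{N\to\infty}\frac{\alpha_R^2\Tr S_R^2-\alpha_I^2\Tr S_I^2}{\alpha_R^2\Tr S_R^2+\alpha_I^2\Tr S_I^2}.
\]
If $\sigma$ is much smaller than the gap and $\rho=\lim2\sigma^2\Tr(M^\dagger M)^{-1}<1$, the zero modes obey \eqref{eff}. For $\tau\ne1$ they become rounder as the coupling grows, and $\tau_{\rm eff}\to0$ as $\rho\uparrow1$.

Suppose instead that $A$ has at most $c(1+Nx)$ eigenvalues in each interval $[-x,x]$, as for a Dirac spectrum with spacing of order $1/N$. Then Corollary \ref{gapless} applies whenever $N\sigma$ is bounded. It also applies to $\cK={\rm U}(N_+)\times{\rm U}(N_-)$ and a chemical potential term, that is, an anti-Hermitian $S$ which anticommutes with $\gamma_5$. All such $S$ satisfy (C4) and have the same $\tau_\theta$. Under (C1), the microscopic spectrum therefore depends on $S$ only through $\sigma$. In particular, a rotated constant term as in \cite{Stephanov} and a Gaussian term as in \cite{Osborn} give the same statistics.

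\subsection{Majorana ensemble}

In the second realization $\cK={\rm O}(N)$, both $A$ and $S$ are antisymmetric, and $A$ has two zero modes. Again $g=\lambda_0=0$. Composing $\theta$ with transposition changes the signs of both $\tau_\theta$ and $\rho_\theta$. Hence it changes the sign of $\hat\tau_\theta$, and $Y$ is antisymmetric. The kernel of $A$ has a real orthonormal basis. Under the hypotheses of Corollary \ref{iso}, with $\tau$ real, the two eigenvalues are thus asymptotically $\pm\sigma_{\rm eff}\,y$. Here $y$ is a centred complex Gaussian variable with $\E|y|^2=1$ and $\E y^2=\tau_{\rm eff}$.

\section{Factorization and a Uniform Bound for the Characteristic Polynomial}\label{sec:fact}

\subsection{Exact factorization}

Put $X=NU\hat TU^\dagger$ and $Q=P-\lambda_0$, so that $Q=\sigma X(1+gQ)$. For $\zeta$ outside the spectrum of $D$, multiplying out gives
\begin{equation}\label{factor}
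K-\lambda_0-\sigma\zeta=\sigma(D-\zeta)\Big(1+\big[(D-\zeta)^{-1}-\sigma g\big]X\Big)(1+gQ).
\end{equation}
The last factor is invertible and does not depend on $\zeta$. This way of centring both matrices is familiar from the coherent potential approximation \cite{Soven} and from free probability \cite{HL}.

We record some consequences of (C2). Since ${\rm Im}\Tr R=\Tr(1+D^2)^{-1}$ and $|x^{-1}-(x-i)^{-1}|\le x^{-2}$ for real $x\neq0$,
\begin{equation}\label{basic}
\begin{gathered}
\|R\|_2^2\le a,\qquad \rank E_L\le a(1+L^2),\qquad \Tr D^{-2}(1-E_L)\le2a,\\
|\Tr RE_L+b_L|\le3a,\qquad |b_L|\le a(4+L^2).
\end{gathered}
\end{equation}
In the chiral case $\gamma_5$ exchanges the eigenspaces of $D$ at $x$ and $-x$. So for every function $h$,
\begin{equation}\label{index}
\Tr\gamma_5h(D)=h(0)\Tr\gamma_5,\qquad|\Tr\gamma_5|\le\dim\ker A\le a .
\end{equation}

\subsection{The second moment}

Write $\langle M\rangle=\E\,UMU^\dagger$, and define
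\[
\|M\|_\cK^2=N\max\big(\|\langle MM^\dagger\rangle\|_\op,\|\langle M^\dagger M\rangle\|_\op\big),\qquad
|M|_\cK=N\|\langle M\rangle\|_\op .
\]
For non-chiral groups, $\|M\|_\cK=\|M\|_2$ and $|M|_\cK=|\Tr M|$. For chiral groups, $\langle M\rangle$ is block diagonal, and each block is the normalized trace of the corresponding block of $M$. Thus $\|\cdot\|_\cK$ is always a norm. By \eqref{index}, for large $N$,
\begin{equation}\label{norms}
\|M\|_\cK\le2\|M\|_2,\qquad|M|_\cK\le2|\Tr M|+2|\Tr\gamma_5M| .
\end{equation}
Conditions (C1) and (C4) give $\|\hat T\|_\cK\to1$ and $|\hat T|_\cK\to0$.

The following inequality holds for every $N$ and uses none of (C1)--(C4).

\begin{proposition}\label{bound}
Let $\|C\|_\cK\le r$ and $\|M\|_\cK\le r$, where $r<1$. If $\langle C\rangle=\langle M\rangle=0$, then
\begin{equation}\label{key}
\E\,|\det(1+NCUMU^\dagger)|^2\le(1-r^2)^{-d},
\end{equation}
with $d=4$ for ${\rm U}(N)$ and $d\le20$ for all seven families. If only $|C|_\cK,|M|_\cK\le b$, the left side is bounded by a constant depending on $r$ and $b$.
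\end{proposition}

\begin{proof}
We work in the exterior algebra of $\mathbb C^{4N}$, with generators $\psi_j$ and orthonormal monomials. For an antisymmetric matrix $\Omega$ put $|\Omega\rangle=\exp(\frac12\sum\Omega_{jk}\psi_j\psi_k)$. The standard overlap formula is
\begin{equation}\label{overlap}
\langle\Omega|\Omega'\rangle^2=\det(1+\Omega^\dagger\Omega').
\end{equation}
The group acts unitarily through $\mathcal U=\diag(U,U^*,U,U^*)$, sending $|\Omega\rangle$ to $|\mathcal U\Omega\,\mathcal U^T\rangle$. Let $\Pi$ be the average of this action, which is the orthogonal projection onto the invariant vectors. Define
\[
\Omega_M=\sqrt N\begin{pmatrix}0&M\\-M^T&0\end{pmatrix}\oplus\sqrt N\begin{pmatrix}0&M^\dagger\\-M^*&0\end{pmatrix}.
\]
By the Cauchy--Binet formula, $\langle\Omega_{C^\dagger}|\Omega_M\rangle=|\det(1+NCM)|^2$. Therefore
\begin{equation}\label{CS}
\E\,|\det(1+NCUMU^\dagger)|^2=\langle\Omega_{C^\dagger}|\Pi|\Omega_M\rangle
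\le\big\|\Pi|\Omega_{C^\dagger}\rangle\big\|\,\big\|\Pi|\Omega_M\rangle\big\| .
\end{equation}
It suffices to bound the last factor.

Let $\mathcal Z$ be the space of antisymmetric $Z$ with $\mathcal UZ\mathcal U^T=Z$ for all $U\in\cK$. Its dimension $d$ is $4,6,10,8,12,20,16$ for the seven families in the order listed. The fermionic color--flavor transformation \cite{Z,WK} states that there is a positive measure $\mu$ on $\mathcal Z$ with
\begin{equation}\label{CF}
\Pi=\int_{\mathcal Z}|Z\rangle\langle Z|\,d\mu(Z).
\end{equation}
We recall why this holds for the unitary, orthogonal and symplectic groups alike. The invariant vectors form an irreducible module of the Lie algebra of invariant bilinears in the creation and annihilation operators \cite{Howe}. The lines through the $|Z\rangle$ fill the orbit of the vacuum line under the corresponding compact group, up to a null set. Averaging over that orbit and applying Schur's lemma gives \eqref{CF}. For a product of two groups both sides factorize.

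Suppose first that $\langle M\rangle=0$. The matrix $\Omega_U=\mathcal U\Omega_M\mathcal U^T$ then satisfies $\E\,\Omega_U=0$ and $\E\,\Omega_U\Omega_U^\dagger\le r^2$. For $Z\in\mathcal Z$, the determinant of $1+Z^\dagger\Omega_U$ does not depend on $U$. Concavity of $\log\det$ on positive matrices yields
\begin{align*}
|\langle Z|\Omega_M\rangle|^4
&=\det\big[(1+Z^\dagger\Omega_U)(1+\Omega_U^\dagger Z)\big]
\le\det\E\big[(1+Z^\dagger\Omega_U)(1+\Omega_U^\dagger Z)\big]\\
&\le\det(1+r^2Z^\dagger Z)=\langle rZ|rZ\rangle^2 .
\end{align*}
A scalar version of this step is used to bound elementary symmetric polynomials of centred vectors in \cite{HN}.

Let $\Pi_k$ be the part of $\Pi$ in degree $2k$. By \eqref{CF}, its range is spanned by products of $k$ invariant two-forms. Hence $\Tr\Pi_k\le\binom{k+d-1}{k}$. Using \eqref{CF} twice, we obtain
\begin{equation}\label{centred}
\big\|\Pi|\Omega_M\rangle\big\|^2\le\int\langle rZ|rZ\rangle\,d\mu(Z)=\sum_kr^{2k}\Tr\Pi_k\le(1-r^2)^{-d}.
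\end{equation}
Together with \eqref{CS}, this proves \eqref{key}.

In general write $M_0=M-\langle M\rangle$. Centring decreases both $\langle MM^\dagger\rangle$ and $\langle M^\dagger M\rangle$, so $\|M_0\|_\cK\le r$. Fix $r_1\in(r,1)$. By \eqref{centred} applied to $M_0/r_1$, the part of $\Pi|\Omega_{M_0}\rangle$ in degree $2k$ has norm at most $c\,r_1^k$. Moreover,
\[
\Pi|\Omega_M\rangle=e^\omega\wedge\Pi|\Omega_{M_0}\rangle ,
\]
where the invariant two-form $\omega$ satisfies $\|\omega\|^2=2N\|\langle M\rangle\|_2^2\le2b^2$.

Multiplication by $\omega$ from degree $2k-2$ to degree $2k$ has norm at most $\sqrt k\,\|\omega\|$. To see this, choose an orthonormal basis in which $\omega=\sum s_j\psi_{2j-1}\psi_{2j}$ with $s_j\ge0$, and let $n_j$ be the occupation numbers. The adjoint sends a unit vector $v$ of degree $2k$ to a vector of norm at most
\[
\sum_js_j\langle v,n_{2j-1}n_{2j}v\rangle^{1/2}\le\|\omega\|\sqrt k .
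\]
The part of $\Pi|\Omega_M\rangle$ in degree $2k$ therefore has norm at most
\[
c\sum_{j=0}^k\frac{(b\sqrt{2k})^j}{j!}\,r_1^{k-j}\le c\,r_1^k\,e^{b\sqrt{2k}/r_1}.
\]
This is square summable in $k$.
\end{proof}

A part of bounded rank does not count towards the threshold, as the next lemma shows. We abbreviate $[\Delta]=\|\Delta\|_\cK+|\Delta|_\cK$.

\begin{lemma}\label{lip}
Let $C=F+C'$, where $\rank F\le m$, $\|F\|_\op\le b$, $|C'|_\cK\le b$ and $\|C'\|_\cK\le r<1$. Let $[\Delta]\le(1-r)/8$. There is $c=c(m,b,r)$ such that, for large $N$,
\[
\|\det(1+CX)\|_{L^2}\le c,\qquad
\|\det(1+(C+\Delta)X)-\det(1+CX)\|_{L^2}\le c\,[\Delta].
\]
\end{lemma}

\begin{proof}
Consider $\det(1+(C'+sF+s'\Delta)X)$. Let $|s'|[\Delta]\le(1-r)/4$, and let $|s|=\epsilon$ with $\epsilon=\epsilon(m,b,r)$ small. Then $\|C'+sF+s'\Delta\|_\cK\le(1+r)/2$. After moving a scalar factor between this matrix and $\hat T$, Proposition \ref{bound} bounds the determinant in $L^2$.

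The determinant has degree at most $m$ in $s$. Cauchy's formula for its coefficients extends the bound to $s=1$, at the cost of a factor $\sum_{j\le m}\epsilon^{-j}$. Setting $s'=0$ gives the first claim. Cauchy's estimate in $s'$ gives the second.
\end{proof}

\section{A Matrix-Valued Central Limit Theorem for All Orders}\label{sec:clt}

In this section $B$ is a sequence of Hermitian matrices with
\begin{equation}\label{B}
\|B\|_\op\to0,\qquad\Tr BB^\theta\to\rho_\theta,\qquad
\Tr B=\Tr\gamma_5B=\Tr\gamma_5B^\theta B^{\theta'}=0 .
\end{equation}
Then $\|B\|_\cK^2\to\rho$. We also fix $m$ and isometries $V:\mathbb C^m\to\mathbb C^N$, and write $\tilde F=VFV^\dagger$. We assume that $\Tr\tilde F\tilde F'^\theta$ converges for all $F,F',\theta$, which can be arranged by passing to a subsequence.

For $t\in\mathbb C$ put $C_t=B+t/N$ and
\[
Q_k(t)=V^\dagger X(C_tX)^kV\quad(k\ge0),\qquad\xi_k(t)=\Tr(C_tX)^k\quad(k\ge1).
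\]
Up to sign, $Q_k$ is the term of order $k+1$ in degenerate perturbation theory. Define $\mu_{2l}=0$ and $\mu_{2l-1}=\tau^l\rho^{l-1}$.

\begin{lemma}\label{clt}
Jointly for finitely many $k$ and $t$, we have the convergence in law
\[
Q_k(t)\Rightarrow Y^{(k)}+t\mu_k,\qquad \xi_k(t)\Rightarrow\xi_k+\tfrac k2t^2\mu_{k-1}.
\]
Here $Y^{(k)}$ has the limiting law of the compression by $V$ of the elliptic Ginibre matrix with parameters $\tau_\theta^{k+1}\rho_\theta^k$. The $Y^{(k)}$ are independent of each other and of $(\xi_k)$. The sequence $(\xi_k)$ is Gaussian, its law does not depend on $V$, and $\E|\xi_k|^2\le c\,k\rho^k$.
\end{lemma}

\begin{proof}
Consider a joint moment of the variables $\Tr FQ_k(t)$ and $\xi_k(t)$ and their complex conjugates. It has the form $\E\,\mathcal L(X^{\vartheta_1}\otimes\cdots\otimes X^{\vartheta_n})$, with $\mathcal L$ linear and $\vartheta_j\in\{\id,\dagger\}$.

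\emph{The Haar average.} As in the Weingarten calculus \cite{CSn}, the average is the orthogonal projection onto the invariant tensors. By the first fundamental theorem of invariant theory, these are spanned by tensors $e_\pi$ indexed by decorated pairings $\pi$ of the $2n$ indices. A pair consisting of a row and a column index carries $1$ or $\gamma_5$. A pair of indices of the same kind carries $J$ or $\gamma_5J$.

We have $\|e_\pi\|^2=N^n$ and $\langle e_\pi,e_{\pi'}\rangle=O(N^{n-1})$ for $\pi\ne\pi'$. Indeed, different pairings close into fewer than $n$ loops, and different decorations of the same pairing produce a bounded factor $\Tr\gamma_5$. Inverting the Gram matrix shows that the moment equals
\begin{equation}\label{wg}
\sum_{\pi,\pi'}\big(\delta_{\pi\pi'}+O(1/N)\big)\,\mathcal L(e_\pi)\,
\big\langle e_{\pi'},\hat T^{\vartheta_1}\otimes\cdots\otimes\hat T^{\vartheta_n}\big\rangle .
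\end{equation}

\emph{The surviving pairings.} The last factor in \eqref{wg} is a product of traces of copies of $\hat T$. The factor $\mathcal L(e_\pi)$ is a product of traces of copies of $C_t$ and $\tilde F$. The copies may be transposed or conjugated, and decorations stand between them. All these traces are bounded, so only $\pi=\pi'$ matters.

We use $|\Tr M_1\cdots M_j|\le\|M_1\|_2\|M_2\|_2\prod_{i\ge3}\|M_i\|_\op$, together with (C1), (C4) and \eqref{B}. The following traces tend to zero:
\begin{enumerate}
\item a trace with one copy of $\hat T$, or with at least three;
\item a trace with at least three copies of $C_t$;
\item a trace containing both $C_t$ and $\tilde F$, because $\tilde F$ has bounded trace norm;
\item a trace of two copies of $\hat T$, or of two copies of $C_t$, in which exactly one decoration contains $\gamma_5$, and also $\Tr\gamma_5C_t$.
\end{enumerate}

Draw a graph whose vertices are the $2n$ indices, with an $X$-edge for each factor $X^\vartheta$ and a $C$-edge for each factor $C_t^\vartheta$. Each variable $\Tr FQ_k$ gives a path, and each $\xi_k$ gives a cycle. By the first three items, a surviving $\pi$ maps each $X$-edge to a different $X$-edge and each $C$-edge to a $C$-edge. It is therefore an involutive automorphism of the graph. It either exchanges two components or maps a component to itself. By the fourth item, the decoration is constant on each such orbit.

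The weight of $\pi$ is a product over these orbits. The limiting moments thus obey Wick's formula. Exchanged components give the covariances, and fixed components give the means. Since Gaussian laws are determined by their moments, the limit is jointly Gaussian.

\emph{Covariances.} Only isomorphic components can be exchanged, which gives the stated independence. For $\Tr FQ_k$ and $\Tr F'Q_k^\vartheta$, the possible orientations and decorations correspond to the elements $\theta\in\Theta_0$. Each of the $k+1$ pairs of $X$-edges contributes $\tau_{\theta\vartheta}$, and each of the $k$ pairs of $C$-edges contributes $\rho_\theta$. The covariance is
\[
\sum_{\theta\in\Theta_0}\tau_{\theta\vartheta}^{k+1}\rho_\theta^k\,\lim\Tr\tilde F\tilde F'^\theta ,
\]
in agreement with \eqref{gauss}. Two cycles of length $2k$ can be exchanged in $O(k)$ ways, each with weight of modulus at most $\rho^k$. No covariance depends on $t$, because $\|C_t-B\|_2\to0$. In the limit, $t$ therefore enters only through the means.

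\emph{Means.} A path can only be reflected, and its middle edge must be a $C$-edge. Thus $k=2l-1$. The middle edge contributes $\Tr C_t=t$, and the total weight is $t\,\tau^l\rho^{l-1}\Tr F$.

A cycle can be reflected through two opposite $C$-edges or rotated by half a turn. Both require $k=2l$. There are $l$ reflections, each of weight $t^2\tau^l\rho^{l-1}$. The half turn has at most two decorations, with weights independent of $t$ and of modulus at most $\rho^{k/2}$. We include these in the mean of $\xi_k$. This proves the formulas and the bound on $\E|\xi_k|^2$.
\end{proof}

We can now sum the perturbation series. Write $\hat\tau=\tau/(1-\tau\rho)$. Random analytic functions are always given the topology of locally uniform convergence.

\begin{proposition}\label{resum}
Let $\rho<1$. As random entire functions of $(F,t)$,
\begin{equation}\label{resummed}
\det\big(1+(\tilde F+B+t/N)X\big)\Rightarrow e^{\Xi-\hat\tau t^2/2}\det\big(1+F(Y_\infty-\hat\tau t)\big).
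\end{equation}
Here $Y_\infty$ has the limiting law of $V^\dagger YV$, with $Y$ as in Theorem \ref{main}. The variable $\Xi=-\sum_{k\ge1}(-1)^k\xi_k/k$ is almost surely finite and independent of $Y_\infty$.
\end{proposition}

\begin{proof}
Consider $h_N(s,F,t)=\det(1+s(\tilde F+C_t)X)$ on the domain $\rho|s|^2<1$. By Lemma \ref{lip}, it is locally bounded in $L^2$, uniformly in $N$. Cauchy's formula and Montel's theorem show that the laws of $h_N$ are tight.

As power series in $s$,
\[
h_N=\exp\Big(-\sum_{k\ge1}\frac{(-s)^k}{k}\xi_k(t)\Big)\,
\det\Big(1+sF\sum_{k\ge0}(-s)^kQ_k(t)\Big).
\]
Each Taylor coefficient is a polynomial in finitely many of the variables of Lemma \ref{clt}. That lemma therefore determines the law of every limit point of $h_N$. The limiting series converge almost surely for $\rho|s|^2<1$, since $\xi_k$ and $Y^{(k)}$ have $L^2$ norms $O(\sqrt{k+1}\,\rho^{k/2})$.

Set $s=1$. The matrix $\sum_k(-1)^kY^{(k)}$ has the parameters $\sum_k\tau_\theta^{k+1}\rho_\theta^k=\hat\tau_\theta$, and $\sum_l\mu_{2l-1}=\hat\tau$. This gives \eqref{resummed}.
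\end{proof}

\section{Distribution of the Low-Lying Eigenvalues}\label{sec:proof}

We now prove Theorem \ref{main}. A quantity is called \emph{negligible} if its modulus vanishes under $\lim_{L\to\infty}\limsup_{N\to\infty}$.

\subsection{Separation of the distant levels}

By (C3) and a diagonal argument, there is a sequence $\Lambda=\Lambda_N\to\infty$ with $\Lambda\le N^{1/8}$ and $\Tr B_\Lambda B_\Lambda^\theta\to\rho_\theta$. Let
\[
B=B_\Lambda-b_\Lambda/N ,
\]
the traceless part of $D^{-1}(1-E_\Lambda)$. Then $\|B\|_\op\le2/\Lambda$, and $b_\Lambda=O(N^{1/4})$ by \eqref{basic}. In the chiral case $B$ is an odd function of $D$. Hence $B$ satisfies \eqref{B}.

We have $\Tr D^{-2}(1-E_L)=\Tr B_L^2+2\sigma gb_L+N\sigma^2g^2$ and $\sigma g=O(N^{-1/2})$. Applying this to $L$ and to $\Lambda$ shows that
\begin{equation}\label{tail}
\Tr D^{-2}(1-E_L)-(\rho+\kappa)\quad\text{and}\quad\Tr D^{-2}(E_\Lambda-E_L)\quad\text{are negligible.}
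\end{equation}

We introduce an auxiliary variable $u\in\mathbb C$, needed in Section \ref{sec:nonzero}, and put
\begin{align*}
C(\zeta,u)&=(D-\zeta)^{-1}-\sigma g+u/N,\\
C^L(\zeta,u)&=(D-\zeta)^{-1}E_L+B+t_L/N,\qquad t_L=b_L+(\rho+\kappa)\zeta+u .
\end{align*}
Expanding the resolvent gives
\[
C-C^L=\Big(B_L-B-\frac{b_L}N\Big)+\zeta\Big(D^{-2}(1-E_L)-\frac{\rho+\kappa}N\Big)+\zeta^2D^{-2}(D-\zeta)^{-1}(1-E_L).
\]
The first term is the traceless part of $D^{-1}(E_\Lambda-E_L)$, so its Hilbert--Schmidt norm is negligible. For bounded $\zeta$, the second has negligible trace and Hilbert--Schmidt norm $O(L^{-1}+N^{-1/2})$. The third has trace norm $O(1/L)$. The traces against $\gamma_5$ tend to zero by \eqref{index}. By \eqref{norms},
\begin{equation}\label{close}
[\,C-C^L\,]\ \text{is negligible, uniformly for bounded }\zeta .
\end{equation}

\subsection{Comparison of characteristic polynomials}

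Define the regularized determinant
\[
p_N(\zeta)=\det\big(1+(i-\zeta)R\big)\,e^{-(i-\zeta)\Tr R}.
\]
Its zeros are the eigenvalues of $D$, and $p_N(i)=1$. Since $|(1+x)e^{-x}|\le e^{|x|^2/2}$, we have $|p_N(\zeta)|\le e^{a|\zeta-i|^2/2}$. Put
\[
f_N=p_N\det(1+CX),\qquad f_{N,L}=p_N\det(1+C^LX).
\]
The zeros of $p_N$ cancel the poles, so both functions are entire in $(\zeta,u)$. By \eqref{factor}, the zeros of $f_N(\cdot,0)$ are the eigenvalues of $(K-\lambda_0)/\sigma$.

Fix $r_0>0$. By \eqref{basic}, there is a radius $r_N\in[r_0+1,r_0+2]$ such that the circle $|\zeta|=r_N$ keeps a distance from the spectrum of $D$ that is bounded below uniformly in $N$. On this circle, and for $|u|\le r_0+1$, write $C=F+C'$ with $F=(D-\zeta)^{-1}E_{L_0}$.

For fixed large $L_0$ and large $N$, \eqref{close} shows that $\|C'\|_\cK\le(1+\sqrt\rho)/2$ and that $|C'|_\cK$ is bounded. Lemma \ref{lip} applies with $\Delta=C^L-C$ and a constant independent of $L$. Cauchy's formula in both variables gives
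\begin{equation}\label{approx}
\E\sup_{|\zeta|,|u|\le r_0}|f_N|^2=O(1),\qquad
\E\sup_{|\zeta|,|u|\le r_0}|f_N-f_{N,L}|^2\ \text{is negligible}.
\end{equation}
In particular the laws of $f_N$ are tight.

Let $\eta=1+\hat\tau(\rho+\kappa)=(1+\tau\kappa)/(1-\tau\rho)$, which is non-zero. With $\Xi$ independent of $Y$, define
\begin{equation}\label{G}
G_{N,L}(\zeta,u)=\frac{p_N(\zeta)}{\det(D_L-\zeta)}\;e^{\Xi-\hat\tau t_L^2/2}\,
\det\big(D_L+Y_L-\hat\tau b_L-\eta\zeta-\hat\tau u\big).
\end{equation}
In the disc $|\zeta|<L$, the zeros of $G_{N,L}(\cdot,0)$ are the eigenvalues of $H_{N,L}$.

Fix $L$, and let the columns of $V$ be an orthonormal basis of the range of $E_L$. Every subsequence has a further subsequence on which $\rank E_L$ is constant and $D_L$, $b_L$, $p_N$ and the traces $\Tr\tilde F\tilde F'^\theta$ converge. Along it, apply Proposition \ref{resum} with $F=(D_L-\zeta)^{-1}$ and $t=t_L$. The functions $f_{N,L}$ and $G_{N,L}$ then have the same limit in law. This holds first on circles avoiding the limiting spectrum of $D_L$, and then inside them by Cauchy's formula. With \eqref{approx}, we conclude that
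\begin{equation}\label{prok}
\text{the Prokhorov distance between the laws of $f_N$ and $G_{N,L}$ is negligible.}
\end{equation}

\subsection{The limit does not vanish}\label{sec:nonzero}

Let $f$ be the limit in law of $f_N$ along a subsequence. To pass from functions to their zeros, we must show that $f(\cdot,0)\not\equiv0$ almost surely.

We first show that $f\not\equiv0$ as a function of two variables. For an integer $y\ge1$ put $u_{N,y}=-\Tr C(iy,0)$. This is bounded in $N$ by (C2) and the resolvent identity. Pass to a subsequence on which $u_{N,y}\to u_y$ for every $y$, and $p_N\to p$. Since $p(i)=1$ and all zeros of $p_N$ are real, Hurwitz's theorem gives $p(iy)\ne0$.

The matrix $\Delta=C(iy,u_{N,y})-B$ is the traceless part of $(D-iy)^{-1}-D^{-1}(1-E_\Lambda)$. For every fixed $L$ and large $N$,
\[
\|\Delta\|_2^2\le\frac{\rank E_L}{y^2}+\Tr D^{-2}(E_\Lambda-E_L)+\frac{2ay^2}{\Lambda^2},\qquad
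|\Tr\gamma_5\Delta|\le\frac ay+o(1).
\]
By \eqref{tail}, $\limsup_N[\Delta]\to0$ as $y\to\infty$. Lemma \ref{lip} provides positive numbers $\epsilon_y\to0$ with
\[
\limsup_{N\to\infty}\big\|f_N(iy,u_{N,y})/p_N(iy)-\det(1+BX)\big\|_{L^2}\le\epsilon_y
\]
for large $y$. Proposition \ref{resum} gives $\det(1+BX)\Rightarrow e^\Xi$. By Chebyshev's inequality,
\[
\mathbb P(f\equiv0)\le\mathbb P\big(f(iy,u_y)=0\big)\le\mathbb P\big(|e^\Xi|\le2\sqrt{\epsilon_y}\big)+\epsilon_y .
\]
The right side tends to zero as $y\to\infty$.

Next we show that $u$ only translates the zeros. The notation $O(1)$ now stands for a deterministic quantity bounded uniformly in $N$ and large $L$, for $(\zeta,u)$ in a compact set. Split the product defining $p_N$ into the eigenvalues inside and outside $[-L,L]$. By \eqref{basic},
\[
\frac{p_N(\zeta)}{\det(D_L-\zeta)}=c_{N,L}\,e^{\zeta\Tr RE_L+O(1)}=c_{N,L}\,e^{-b_L\zeta+O(1)}
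\]
with a constant $c_{N,L}$. Also $t_L^2=b_L^2+2b_L((\rho+\kappa)\zeta+u)+O(1)$. In \eqref{G} the terms in the exponent that are linear in $b_L$ therefore add up to $-b_L(\eta\zeta+\hat\tau u)$. Thus $G_{N,L}$ equals $e^{O(1)}$ times a function of $\eta\zeta+\hat\tau u$, and
\begin{equation}\label{transl}
|G_{N,L}(\zeta,u)|\le c(\zeta,u)\,|G_{N,L}(\zeta+\hat\tau u/\eta,0)| .
\end{equation}

By \eqref{prok}, $G_{N,L_N}\Rightarrow f$ if $L_N\to\infty$ slowly enough. Inequality \eqref{transl} is a closed condition. It therefore holds almost surely for $f$ at a countable dense set of points $(\zeta,u)$. So $f(\cdot,0)\equiv0$ implies $f\equiv0$, an event of probability zero.

\subsection{Completion of the proofs}\label{sec:cor}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Psi(h)=\exp(i\sum\varphi(\zeta))$, where the sum is over the zeros of $h(\cdot,0)$, and put $\Psi(h)=0$ if $h(\cdot,0)\equiv0$. By Hurwitz's theorem, $\Psi$ is continuous at every $h$ with $h(\cdot,0)\not\equiv0$.

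If \eqref{claim} failed, \eqref{prok} would give $N_j,L_j\to\infty$ such that the laws of $f_{N_j}$ and $G_{N_j,L_j}$ approach each other, while the expectations of $\Psi$ stay apart. By tightness, both converge along a subsequence to the same $f$. By Section \ref{sec:nonzero}, both expectations converge to $\E\Psi(f)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iso}]
For fixed $L$ and large $N$, the range of $E_L$ is the kernel of $A$. Hence $D_L=0$ and $b_L=0$, and the formula for $\rho$ follows. Condition (C2) holds because
\[
|\Tr R-N\sigma g|\le\nu+\sigma^2\Tr A'^{-2}\to\nu+\rho+\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{weakcor}]
By \eqref{weak} and the Cauchy--Schwarz inequality, $\delta=|g|\,\|S\|_\op\to0$. Put $s=\|S\|_2/\sqrt N$, so that $s\le\|S\|_\op$. The equation $\Tr T=0$ reads
\[
\lambda_0=-\frac gN\Tr\Big[(S-\lambda_0)^2\big(1+g(S-\lambda_0)\big)^{-1}\Big].
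\]
For $|\lambda_0|\le s$ and $\delta\le1/4$, the right side has modulus at most $4|g|s^2\le4\delta s\le s$. Brouwer's theorem gives a solution with $|\lambda_0|\le4\delta s$. Inserting this bound in the equation gives \eqref{shift}.

Moreover $\|T-S\|_2=O(\delta)\|S\|_2$, and $T=S$ in the chiral case. The hypotheses on $S$ thus pass to $T$. Finally, \eqref{weak} gives $\sigma^2\Tr A'^{-2}\to0$. Hence $\rho_\theta=\kappa=0$ and $\sigma\|A'^{-1}\|_\op\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gapless}]
Summation by parts gives $\Tr D^{-2}(1-E_L)\le2c/L$. Hence $\rho_\theta=0$ and ${\rm Im}\Tr R\le3c$. The symmetry of the spectrum gives ${\rm Re}\Tr R=b_L=0$.
\end{proof}

\section{The Two Classes of Perturbations}\label{sec:models}

Both perturbations in \eqref{twomodels} have the form $USU^\dagger$, with $S$ random and independent of $U$. We show that the conditions on $S$ hold almost surely. For $g=\lambda_0=0$, and under its hypotheses on $A$, Theorem \ref{main} then holds conditionally on $S$. By Fatou's lemma and dominated convergence it also holds after averaging over $S$. Corollary \ref{weakcor} applies conditionally as well, for $P_{\rm c}$ after subtracting the scalar $\Tr S/N=o(\sigma)$. Hats denote normalization to $\|\cdot\|_2=1$.

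\subsection{Independent Hermitian and anti-Hermitian parts}

Let $U_R,U_I$ be Haar distributed on $\cK$. Take $U=U_R$, $W=U_R^\dagger U_I$ and
\[
S=\alpha_RS_R+i\alpha_IWS_IW^\dagger .
\]
Then $\|S\|_2^2=\alpha_R^2\Tr S_R^2+\alpha_I^2\Tr S_I^2$ exactly. Assume that $S_R$ and $S_I$ each satisfy the conditions on $T$ in (C1), (C3) and (C4), with limits $\tau^R_\theta$ and $\tau^I_\theta$. Assume also that $\alpha_R^2\Tr S_R^2/\|S\|_2^2\to\beta$.

The mixed traces $\Tr(\hat S_R^\theta W\hat S_I^{\theta'}W^\dagger)$, with or without a factor $\gamma_5$, have second moments $O(N^{-2})$ by \eqref{wg}. They tend to zero almost surely by the Borel--Cantelli lemma. Hence $S$ satisfies the conditions, with
\[
\tau_\theta=\beta\tau_\theta^R-(1-\beta)\tau_\theta^I,\qquad
\tau_{\theta\dagger}=\beta\tau_\theta^R+(1-\beta)\tau_\theta^I,\qquad\theta\in\Theta_0 .
\]

\subsection{Deformed Haar measure}

We compute the parameters for $U,V\in{\rm U}(N)$. Assume $\Tr S_0=0$, $\|\hat S_0\|_\op\to0$, $\Tr\hat S_0^2\to\tau_0$ and $z/N\to x\in[0,\infty)$. Put $W=V^\dagger U$ and $S=\alpha S_0W$. Then $U$ is Haar distributed and independent of $W$, whose density is proportional to $e^{z\,{\rm Re}\Tr W}$.

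This is the Gross--Witten--Wadia model \cite{GWW}. By its large deviation principle \cite{HP}, almost surely
\[
w=\frac{\Tr W}N\to w(x)=\begin{cases}x/2,&x\le1,\\ 1-1/(2x),&x\ge1.\end{cases}
\]
The matrix $W-w$ is traceless, has $\|W-w\|_2\le\sqrt N$, and is invariant in law under conjugation. Condition on its spectrum and apply \eqref{wg}, in which all traces are again bounded. The variables
\[
\Tr\hat S_0(W-w),\qquad\Tr\hat S_0^2(W-w),\qquad\Tr\big(\hat S_0(W-w)\big)^2
\]
have fourth moments $O(N^{-2})$, so they tend to zero almost surely. Therefore $S$ satisfies (C1), and
\begin{equation}\label{gww}
\sigma=|\alpha|\,\|S_0\|_2/N,\qquad\tau=w(x)^2\,\tau_0 .
\end{equation}

The saddle point calculation in \cite{KMRS} has $x/(1+\sqrt{1+x^2})$ in place of $w(x)$. The two agree for fixed $z$, where $x=0$, and to first order in $x$. For $z$ of order $N$ the correct value is \eqref{gww}, which is not analytic at $x=1$.

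\section{Range of Validity}\label{sec:bounds}

\emph{The threshold cannot be raised.} Let $\cK={\rm U}(N)$, and let $A'$ have the eigenvalues $\pm1$ in equal numbers. Let $S$ be $\alpha$ times a traceless unitary matrix for which $\tau$ exists. Then $g=\lambda_0=0$, $\sigma=\alpha/\sqrt N$ and $\rho=\lim\alpha^2$. For $\rho<1$, Corollary \ref{iso} gives $\nu$ eigenvalues on the scale $\sigma$.

For any $\rho\ge1$ take $\alpha=\sqrt\rho+N^{-1/4}$. All the other hypotheses still hold. However, $\|Kv\|\ge(\alpha-1)\|v\|$ for every vector $v$, and $\alpha-1\gg\sigma$. No eigenvalue remains on the scale $\sigma$.

\emph{The first order law requires $\rho=0$.} In the setting of \eqref{eff}, with $\nu\ge1$, the sum $\Sigma$ of the limiting eigenvalues, in units of $\sigma$, satisfies
\[
\E|\Sigma|^2=\nu\,\frac{(1-\tau\rho)^2}{1-\rho},\qquad\E\Sigma^2=\nu\tau(1-\tau\rho).
\]
These equal their first order values $\nu$ and $\nu\tau$ only if $\rho=0$. Within this setting, the law of \cite{KMRS} therefore holds if and only if $N^{-2}\Tr SS^\dagger\,\Tr A'^{-2}\to0$.

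\emph{The shift cannot be dropped.} Take $A'=1$ and $P=P_{\rm unc}$ with $\cK={\rm U}(N)$. Let $S_R,S_I$ be traceless with eigenvalues $\pm1$, and let $\alpha_R=2\alpha_I=N^{-1/4}$. Condition \eqref{weak} holds. Yet \eqref{shift} gives $\lambda_0\sim-\frac34N^{-1/2}$, while $\sigma$ is of order $N^{-3/4}$. The two realizations simulated in \cite{KMRS} have symmetric spectra, so the shift vanishes there.

\section{Conclusion}\label{sec:concl}

The finite Gaussian law of broadened zero modes survives well beyond first order perturbation theory. Each order contributes an independent Gaussian matrix, and their sum gives the rule \eqref{renorm}. Under (C1)--(C4), with a non-degenerate centre, this resummation is valid for all $\rho<1$. Levels on the scale of the broadening enter through the matrix $D_L$, so the same theorem covers gapless spectra.

We have not treated chiral groups with unequal strengths on the two chiralities, or a growing number of zero modes. We also make no general claim for $\rho\ge1$. Critical statistics are known for deformed Ginibre matrices \cite{LZ}, and it would be interesting to know whether they describe the point $\rho=1$ for the invariant perturbations considered here.

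\begin{thebibliography}{99}
\bibitem{DSV} P.~H. Damgaard, K. Splittorff and J.~J.~M. Verbaarschot, Phys. Rev. Lett. {\bf 105}, 162002 (2010).
\bibitem{KMS} M. Kieburg, A. Mielke and K. Splittorff, \emph{Universal broadening of zero modes: a general framework and identification}, arXiv:1902.01733.
\bibitem{KMRS} M. Kieburg, A. Mielke, M. Rud and K. Splittorff, \emph{Universal distributions from non-Hermitian perturbation of zero-modes}, arXiv:1911.11492.
\bibitem{BGR} F. Benaych-Georges and J. Rochet, \emph{Outliers in the single ring theorem}, arXiv:1308.3064.
\bibitem{BGCR} F. Benaych-Georges, G. C\'ebron and J. Rochet, \emph{Fluctuation of matrix entries and application to outliers of elliptic matrices}, arXiv:1602.02929.
\bibitem{BP} P. Bousseyroux and M. Potters, \emph{The eigenvalues and eigenvectors of finite-rank normal perturbations of large rotationally invariant non-Hermitian matrices}, arXiv:2601.10427.
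\bibitem{HYZ} C.-W. Ho, Z. Yin and P. Zhong, \emph{Outlier eigenvalues for full rank deformed single ring random matrices}, arXiv:2502.10796.
\bibitem{BC} C. Bordenave and M. Capitaine, \emph{Outlier eigenvalues for deformed i.i.d.\ random matrices}, arXiv:1403.6001.
\bibitem{FKS} Y.~V. Fyodorov, B.~A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. {\bf 79}, 557 (1997).
\bibitem{Osman} M. Osman, \emph{Universality for weakly non-Hermitian matrices: bulk limit}, arXiv:2310.15001.
\bibitem{MM} E.~S. Meckes and M.~W. Meckes, \emph{Random matrices with prescribed eigenvalues and expectation values for random quantum states}, arXiv:1711.02710.
\bibitem{BCG} C. Bordenave, D. Chafa\"i and D. Garc\'ia-Zelada, Probab. Theory Relat. Fields {\bf 182}, 1163 (2022).
\bibitem{Z} M.~R. Zirnbauer, J. Phys. A {\bf 29}, 7113 (1996); arXiv:chao-dyn/9810016; \emph{Color-flavor transformation revisited}, arXiv:2109.10272.
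\bibitem{AZ} A. Altland and M.~R. Zirnbauer, Phys. Rev. B {\bf 55}, 1142 (1997).
\bibitem{Stephanov} M.~A. Stephanov, Phys. Rev. Lett. {\bf 76}, 4472 (1996).
\bibitem{Osborn} J.~C. Osborn, Phys. Rev. Lett. {\bf 93}, 222001 (2004).
\bibitem{Soven} P. Soven, Phys. Rev. {\bf 156}, 809 (1967).
\bibitem{HL} U. Haagerup, Fields Inst. Commun. {\bf 12}, 127 (1997); F. Lehner, J. Funct. Anal. {\bf 183}, 451 (2001).
\bibitem{WK} Y. Wei and B.~A. Khoruzhenko, \emph{$O(N)$ colour-flavour transformations and characteristic polynomials of real random matrices}, arXiv:0901.0746.
\bibitem{Howe} R. Howe, Trans. Amer. Math. Soc. {\bf 313}, 539 (1989).
\bibitem{HN} Y. Han and J. Niles-Weed, \emph{Approximate independence of permutation mixtures}, arXiv:2408.09341.
\bibitem{CSn} B. Collins and P. \'Sniady, Commun. Math. Phys. {\bf 264}, 773 (2006).
\bibitem{GWW} D.~J. Gross and E. Witten, Phys. Rev. D {\bf 21}, 446 (1980); S.~R. Wadia, Phys. Lett. B {\bf 93}, 403 (1980).
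\bibitem{HP} F. Hiai and D. Petz, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 36}, 71 (2000).
\bibitem{LZ} D.-Z. Liu and L. Zhang, \emph{Critical edge statistics for deformed GinUEs}, arXiv:2311.13227.
\end{thebibliography}

\end{document}
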